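\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Gradient Descent on ReLU Networks\\ Can Overfit a Noiseless Single Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit regularization is meant to explain why networks that are trained to zero loss generalize. For a single ReLU neuron with the square loss it does: Vardi and Shamir showed that the norm is minimized up to a factor of $2$, which gives a dimension-free generalization bound. We prove that no such bound holds for depth-$2$ ReLU networks of any width $m\ge2$. We construct distributions on the unit ball of $\reals^d$, labeled without noise by one neuron of norm at most $1$, on which randomly initialized gradient descent with $\Theta(d)$ samples first learns the target to arbitrary accuracy. It then goes on to zero training loss, and ends with an arbitrarily large error on nearly all test inputs. This holds at every initialization scale from order one down to zero, provided that the first layer starts small relative to the second. For the expected square loss, no sample size suffices even in dimension five. Consequently, gradient descent does not in general minimize, even approximately, any regularizer that guarantees generalization, whether or not the regularizer depends on the data.
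\end{abstract}

\section{Introduction}

An overparameterized network can fit its training set in many ways, and many of them predict badly \citep{zhang17}. The usual explanation for the success of gradient descent is \emph{implicit regularization} \citep{neyshabur14}. According to it, the algorithm selects a solution of low complexity whenever one exists, and solutions of low complexity generalize.

\citet{vardi21} examined this explanation for ReLU networks with the square loss. They proved that already for a single neuron, gradient flow does not exactly minimize any nontrivial function of the weights. They also proved that this does no harm to generalization: if a single neuron initialized at zero reaches zero loss, then its norm is at most twice the minimum. So for data labeled by a neuron of small norm, early stopping is unnecessary and the required number of samples does not depend on the dimension. For larger networks, they proposed to look for regularizers that are minimized approximately, or that depend on the data.

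Both proposals serve the same goal, which is to show that when a simple network labels the data, the interpolator found by gradient descent generalizes. In this paper we ask whether this statement is true at all. We consider the most favorable case, where the labels are noiseless, the inputs are bounded, and the target is one neuron of norm at most $1$. We show that the statement is false once the trained network has two or more hidden neurons. Our contributions are the following:
\begin{itemize}\item For all $M$ and $\epsilon$, every large $n$ and every $d\ge 3n/\epsilon$, we construct a distribution on which gradient descent with $n$ samples behaves as follows (Theorem~\ref{thm:main}). It first reaches a network whose relative error is at most $\epsilon$ on the entire support. It then converges to zero training loss. The final network outputs at least $M$ on a $1-\epsilon$ fraction of the inputs, although all labels are in $[0,1]$.
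\item The same distribution works for every width $m\ge2$ and every scale $\alpha\in(0,2]$ of the initialization. The failure has probability close to $1$ for large widths, and constant probability for $m=2$. In particular, it persists as the initialization tends to zero, where implicit regularization is usually considered strongest.
\item Gradient descent therefore needs $\Omega(d)$ samples. For constant width this is tight up to logarithmic factors, since that many samples suffice for \emph{every} interpolator. Thus, in the worst case, gradient descent has essentially no advantage over an arbitrary interpolator. In contrast, an approximate norm minimizer needs a number of samples independent of $d$ and $m$.
\item For every large $n$ there is a distribution in dimension five on which gradient descent interpolates $n$ samples and has test loss at least $\sqrt n$ (Theorem~\ref{thm:five}).
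\end{itemize}

The mechanism is the following. Early in training, the neurons that survive split into two groups. Each group reproduces the target on its own part of the data, and the groups share a few inputs. This representation is accurate, but it disagrees slightly with one correctly labeled example. The disagreement then acts like label noise, and the network removes it by memorizing the sample.

Our distributions are worst-case constructions and are badly conditioned. We treat depth $2$ without bias terms, small step sizes, and a first layer that is initially small relative to the second, which excludes the kernel regime. In this setting, our results imply that an explanation of generalization must use properties of the input distribution, or early stopping. Simplicity of the target is not enough.

\subsection*{Related Work}

Exact regularizers are known for models whose training is a mirror flow, possibly after a change of time \citep{azulay21,li22}. Following \citet{vardi21}, further obstacles to data-independent regularizers were given by \citet{zhang22}. Gradient flow may also fail to minimize norms in matrix factorization \citep{razin20,li21} and ranks in ReLU networks \citep{timor23}. These works rule out descriptions of the learned predictor. They leave open that it generalizes for some other reason.

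There are positive results for ReLU networks under assumptions on the inputs. The norm is minimized exactly or approximately for orthogonal inputs \citep{boursier22,town26}, and for one or two neurons on high-dimensional random inputs \citep{lai26}. An overparameterized network learns a single neuron from inputs that are correlated with it \citep{chistikov23}, and from the Gaussian population loss \citep{xu23}. Our theorems show that such assumptions cannot simply be dropped.

The closest negative results are those of \citet{holzmuller22} and \citet{boursier25}. They show that gradient methods on wide depth-$2$ networks can be trapped at a positive training loss. That is a failure of optimization, which the learner can observe. In our examples the training loss goes to zero, and the test loss becomes small before it blows up. Harmful overfitting in ReLU networks has been studied with noisy labels \citep{kornowski23,joshi24}, whereas our labels are exact. In stochastic convex optimization, gradient descent can overfit \citep{amir21} and can need as many samples as the worst empirical risk minimizer \citep{livni24}. Those results use specially designed loss functions. We are not aware of an earlier result of this kind for a standard network that interpolates a noiseless target of small norm.

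Our proof uses several known ideas. These are the early alignment of neurons to a few directions \citep{maennel18,phuong21,boursier25}, the conservation laws of gradient flow \citep{du18}, the perceptron argument \citep{novikoff62}, and the gradient inequality of \citet{polyak63}.

\section{Preliminaries}

\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean norm, $e_1,\ldots,e_d$ for the standard basis, and $\sigma(t)=\max\{t,0\}$.

\textbf{Networks and data.} A network of width $m$ with parameters $\theta=(v_j,w_j)_{j=1}^m$ computes
\[
N_\theta(x)=\sum_{j=1}^m v_j\,\sigma(\inner{w_j,x})~.
\]
Its \emph{norm} is $\sum_j|v_j|\norm{w_j}$, which is at most $\frac12\norm{\theta}^2$. A \emph{single-neuron distribution} is a distribution $\cd$ of pairs $(x,y)$ with $\norm{x}\le1$ and $y=\sigma(\inner{w^*,x})$, for a fixed $w^*$ with $\norm{w^*}\le1$. Given $n$ i.i.d.\ examples, the training loss and the test loss are
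\[
\cl(\theta)=\frac1{2n}\sum_{i=1}^n\left(N_\theta(x_i)-y_i\right)^2~,\qquad
\cl_\cd(\theta)=\mathbb{E}_{\cd}\left(N_\theta(x)-y\right)^2~.
\]
We call $\theta$ an \emph{interpolator} if $\cl(\theta)=0$.

\textbf{Training.} Both layers are trained by gradient descent, $\theta\leftarrow\theta-h\nabla\cl(\theta)$, with $\sigma'(0)=0$. Neuron $j$ is \emph{active} on $x$ if $\inner{w_j,x}>0$. It is \emph{dead} if it is active on no training input. A dead neuron has zero gradient, and so it never changes.

\textbf{Initialization.} Independently for each $j$, we draw $v_j(0)$ uniformly from $\{\pm\alpha/\sqrt m\}$ and $w_j(0)$ from $\mathcal{N}(0,\tau^2I_d)$, where
\begin{equation}\label{eq:init}
0<\alpha\le2~,\qquad 0<\tau\le\frac{\alpha}{4n^2\sqrt{m\log(mnd)}}~.
\end{equation}
Small $\tau$ gives a randomized version of the initialization in \citet{vardi21}, where the first layer starts at zero. In high dimension, Eq.~\ref{eq:init} also covers the usual scalings. The balanced scaling $\tau=\alpha/\sqrt{md}$ is covered if $d\ge16n^4\log(mnd)$. The fan-in scaling $\tau=\alpha/\sqrt d$ is covered if $d\ge16mn^4\log(mnd)$.

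\section{Warm up -- what implicit regularization would give}

We first record two standard bounds. The first applies to an algorithm that controls the norm, and the second to an algorithm with no bias at all.

\begin{proposition}\label{prop:warm}
Let $\cd$ be a single-neuron distribution, $R\ge1$ and $\delta\in(0,1/2)$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item Every interpolator of norm at most $R$ has $\cl_\cd(\theta)=O\big(R^2\sqrt{\log(1/\delta)/n}\big)$.
\item Every interpolator has $\Pr_\cd[N_\theta(x)\ne y]=O\big((md\log(md)\log n+\log(1/\delta))/n\big)$.
\end{enumerate}
\end{proposition}
\begin{proof}
On the unit ball, networks of norm at most $R$ are bounded by $R$ and have Rademacher complexity $O(R/\sqrt n)$ \citep{neyshabur15}. On this range the square loss is $O(R)$-Lipschitz and $O(R^2)$-bounded, which gives the first claim. The sets $\{x:N_\theta(x)\ne\sigma(\inner{w^*,x})\}$ are unions of two sign sets of networks of width $m+1$. They therefore have VC dimension $O(md\log(md))$ \citep{bartlett19}, and the second claim is the VC bound for the realizable case.
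\end{proof}

The target itself is an interpolator of norm at most $1$. Hence, the first bound applies to any algorithm that minimizes the norm up to a factor $R$. By \citet[Theorem 5.1]{vardi21}, it applies with $R=2$ to gradient flow on a single neuron, whenever the flow reaches zero loss.

\section{Gradient descent overfits a single neuron}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that for all $M\ge1$ and $\epsilon\in(0,1)$ there is $n_0$ with the following property. For every $n\ge n_0$ and $d\ge3n/\epsilon$ there is a single-neuron distribution $\cd$ in $\reals^d$ such that, for every $m\ge2$, all $\alpha,\tau$ satisfying Eq.~\ref{eq:init}, and every sufficiently small step size, the following hold with probability at least $\max\{c,1-2e^{-cm}\}-\epsilon$ over the sample and the initialization:
\begin{enumerate}
\item Some iterate $\theta$ satisfies $|N_\theta(x)-y|\le\epsilon y$ for all $(x,y)$ in the support of $\cd$.
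\item The iterates converge to an interpolator $\theta_\infty$.
\item $\Pr_\cd[N_{\theta_\infty}(x)\ge M]\ge1-\epsilon$, and the norm of $N_{\theta_\infty}$ is at least $n$.
\end{enumerate}
\end{theorem}

\begin{remark}[Sharpness]
By Proposition~\ref{prop:warm}, items 2 and 3 are incompatible once $n$ exceeds $md$ by logarithmic factors. So for constant width the linear relation between $n$ and $d$ is optimal up to such factors. Clipping the output to $[0,1]$ does not help, since the labels in our construction are at most $1/4$.
\end{remark}

We define the distribution, show that a certain activation pattern forces every interpolator to overfit, and then show that gradient descent ends with this pattern.

\subsection{The distribution}\label{sec:dist}

We use four constants $1\gg\kappa\gg\beta\gg\lambda\gg\gamma>0$. Here $\kappa$ is small enough in terms of $\epsilon$, and each of the others is small enough in terms of those before it. The notation $O(\cdot)$ hides absolute constants. The notation $O_*(\cdot)$ and positive constants $c_*$ may also depend on $M,\epsilon$ and these four constants. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $d,m,\alpha,\tau$. For vectors, these symbols bound the norm.

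Identify $\reals^4$ with the span of $e_1,\ldots,e_4$. Choose unit vectors $a_1,\ldots,a_4\in\reals^4$ with
\[
\inner{a_1,a_2}=\inner{a_3,a_4}=\beta~,\qquad \inner{a_i,a_l}=-\tfrac14\quad\text{for } i\le2<l~.
\]
They exist because this Gram matrix has eigenvalues $1-\beta$ and $1+\beta\pm\frac12$. Let
\[
V_1=\mathrm{span}(a_1,a_2)~,\quad V_2=\mathrm{span}(a_3,a_4)~,\quad f_1=a_1-a_2~,\quad f_2=a_3-a_4~.
\]
Then $f_1\perp V_2$, $f_2\perp V_1$ and $\norm{f_1}=\norm{f_2}$. Let $w^*\in\reals^4$ have inner products $\frac12,\frac14,\frac14+\kappa^2,\frac14$ with $a_1,\ldots,a_4$. As $\kappa,\beta\to0$ we have $\norm{w^*}^2\to79/96$, and so $\norm{w^*}\le1$.

Call $e_6,\ldots,e_d$ the \emph{tags}, and let $b=a_4+e_5/n$. There are eight types of inputs, divided into three classes $G_1,G_2,S$. The label of a direction $x$ is $\inner{w^*,x}$, and the number $B$ is fixed below.
\[
\begin{array}{l|c|c|c}
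\text{direction}&\text{class}&\text{weight}&\text{label}\\\hline
a_1,\ a_2&G_1&1\text{ each}&1/2,\ 1/4\\
a_3&G_2&\lambda&1/4+\kappa^2\\
a_4&G_2&\lambda/3&1/4\\
z=a_4+(4f_1+e_5/B)/n&G_2&\lambda/3&1/4+1/n\\
b+\xi/n,\ \ \xi\text{ a uniformly random tag}&G_2&\lambda/3&1/4\\
o_l=f_2+l\kappa f_1,\ \ l=1,2&S&\gamma\text{ each}&\kappa^2+l\kappa/4
\end{array}
\]
The seven untagged types are the \emph{anchors}. Each has probability $p_0=\epsilon/14$, and the tagged type has probability $1-7p_0$. An input of a type with probability $P$ and weight $\Omega$ is its direction multiplied by $\sqrt{p_0\Omega/(4P)}$. We denote this factor for the tagged type by $\ell$, and set $B=(M+1)n/\ell$.

The factors are at most $1/2$, the directions have norm at most $2$, and all labels are positive. Hence this is a single-neuron distribution. Networks are positively homogeneous in the input, so from now on $x_i$ and $y_i$ denote the direction of the $i$-th example and its label. After rescaling the step size by $p_0/4$, the training loss becomes
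\[
\cl=\frac12\sum_{i=1}^n\omega_ir_i^2~,\qquad r_i=y_i-N_\theta(x_i)~,
\]
where $\omega_i=\Omega/(Pn)\ge c_*/n$ for the type of the $i$-th example.

Let $\ce$ be the event that the following hold:
\begin{itemize}
\item[(E1)] The number of examples of each type is within $n^{2/3}$ of its expectation. Thus, the $\omega_i$ of each type sum to $1+o(1)$ times the weight in the table.
\item[(E2)] $\norm{w_j(0)}_\infty\le|v_j(0)|/n^2$ for all $j$.
\item[(E3)] At least $m/8$ neurons have $v_j(0)>0$ and are initially active on $a_1$. At least one neuron has $v_j(0)>0$ and is initially active on $a_3$ but not on $a_1,a_2$.
\end{itemize}
Hoeffding's inequality and the Gaussian tail bound show that (E1) and (E2) fail with probability $o(1)$. A neuron is of the first kind in (E3) with probability $1/4$, and of the second kind with probability at least an absolute constant. Hence, for every $m\ge2$,
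\begin{equation}\label{eq:prob}
\Pr[\ce]\ge\max\{c,1-2e^{-cm}\}-o(1)~.
\end{equation}

\subsection{A split interpolator must overfit}

We say that $\theta$ is \emph{split} if the neurons can be partitioned into $J_0,J_1,J_2$ as follows. The neurons in $J_0$ are dead. For $k=1,2$, each $j\in J_k$ has $v_j>0$, and the training inputs on which it is active are exactly those in $G_k\cup S$. We write $U_k=\sum_{j\in J_k}v_jw_j$. On the training set, a split network satisfies
\begin{equation}\label{eq:gated}
N_\theta(x)=\inner{U_k,x}\ \text{ for }x\in G_k~,\qquad N_\theta(x)=\inner{U_1+U_2,x}\ \text{ for }x\in S~.
\end{equation}

\begin{lemma}\label{lem:split}
If all anchors occur in the sample, then every split interpolator has $\inner{U_2,e_5}=B$ and $\inner{U_2,b}=1/4+B/n$.
\end{lemma}
\begin{proof}
Fitting $a_1$ and $a_2$ gives $\inner{U_1,f_1}=\inner{w^*,f_1}$. Fitting $o_1$ and $o_2$ gives $\inner{U_1+U_2,f_1}=\inner{w^*,f_1}$. Hence $\inner{U_2,f_1}=0$. Fitting $a_4$ and $z$ gives $\inner{U_2,a_4}=1/4$ and $\inner{U_2,4f_1+e_5/B}=1$. Both claims follow.
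\end{proof}

The target obtains the extra $1/n$ in the label of $z$ from the direction $f_1$. The second group cannot use $f_1$, because the first group already accounts for it on the shared inputs. It must use $e_5$ instead, with a large weight, and then cancel the effect of this weight on each tagged training input separately.

\subsection{Gradient descent converges to a split interpolator}

The weights on tags that do not occur in the sample never change, and do not affect training. We refer to the other coordinates as \emph{used}.

\begin{proposition}\label{prop:dyn}
Let $n$ be large enough in terms of $M$ and $\epsilon$, and let $h$ be sufficiently small. On the event $\ce$ we have:
\begin{enumerate}
\item Some iterate has error at most $\kappa^3$ on $b$ and on every training direction.
\item The iterates converge to a split interpolator. On inputs of norm at most $2$ in the used coordinates, its dead neurons contribute $o(1)$ to the output.
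\end{enumerate}
At both of these points, $\norm{(v_1,\ldots,v_m)}\le n$.
\end{proposition}
\begin{proof}[Proof sketch (the full proof is in Appendix~\ref{app:dyn})]
At first all residuals are positive. Neurons with $v_j<0$ then run a perceptron algorithm and die. A neuron with $v_j>0$ that is active on $G_1$ is pushed away from $G_2$, because $G_1$ is much heavier and has negative inner products with $G_2$. The remaining live neurons join the second group.

From then on, all neurons in a group obey the same linear differential equation, and so the group behaves like one neuron. Group $k$ grows toward the projection $c_k$ of $w^*$ on $V_k$. If $\alpha$ is small, the second group may arrive arbitrarily long after the first. In the meantime, the first group drifts in order to fit $S$ alone. We gave the second group only a share $\kappa^2$ of the labels of $S$, and this keeps the drift harmless. Once both groups have arrived, they approach $(c_1,c_2)$, which fits the whole distribution up to $O(1/n)$.

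We do not follow the long remainder of the trajectory. Instead, we show that the residuals determine the preactivations of both groups on all training inputs. Thus a small loss prevents any change in the activation pattern, even while the weights grow. Since the linear system in Eq.~\ref{eq:gated} is solvable, the loss tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Eq.~\ref{eq:prob}, it suffices to work on $\ce$. If a tag $\xi$ does not occur in the sample and $\norm{v}\le n$, then (E2) gives
\[
|N_\theta(b+\xi/n)-N_\theta(b)|\le\norm{v}\,\alpha/n^3=o(1)~.
\]
All directions have label at least $\kappa/4$. So the iterate from Proposition~\ref{prop:dyn} has relative error at most $4\kappa^2+o(1)\le\epsilon$ on the support. This proves item 1, and item 2 is part of the proposition.

At the limit, the neurons in $J_1$ have nonnegative outputs. Since $\sigma(t)\ge t$, Lemma~\ref{lem:split} gives
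\[
N_{\theta_\infty}(b)\ge\inner{U_2,b}-o(1)\ge B/n~.
\]
Hence the output on an input $\ell(b+\xi/n)$ with an unseen tag is at least $\ell B/n-o(1)\ge M$. Such inputs have probability at least $(1-\epsilon/2)(1-n/(d-5))\ge1-\epsilon$. Finally, the norm of the network is at least $\norm{U_2}\ge B\ge n$.
\end{proof}

\begin{remark}[Gradient flow]
The proof analyzes the limits of gradient descent trajectories as $h\to0$. So the theorem also holds for gradient flow, understood as any such limit.
\end{remark}

\begin{remark}[The target is linear]
On the support of $\cd$ we have $y=\inner{w^*,x}$. Gradient descent on a linear model, started at zero, interpolates the same sample with norm at most $1$, and hence generalizes.
\end{remark}

\section{The test loss is unbounded already in dimension five}

By Proposition~\ref{prop:warm}, an interpolator with fixed $m$ and $d$ is exact on most inputs when $n$ is large. Its error on the remaining inputs is controlled if its norm is bounded. For gradient descent it is not controlled.

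\begin{theorem}\label{thm:five}
For every sufficiently large $n$ there is a single-neuron distribution $\cd$ in $\reals^5$ with the following property. For every $m\ge2$, all $\alpha,\tau$ satisfying Eq.~\ref{eq:init}, and every sufficiently small step size, with probability at least $\max\{c,1-2e^{-cm}\}-o(1)$ gradient descent converges to an interpolator with $\cl_\cd(\theta_\infty)\ge\sqrt n$.
\end{theorem}
\begin{proof}
Take the construction of Section~\ref{sec:dist} with $M=1$ and $\epsilon=1/2$, and replace each tagged direction by $a_4$. With probability $n^{-3/2}$, output the example $(e_5,0)$ instead. With probability $1-o(1)$ this example is not sampled. Appendix~\ref{app:dyn} then applies with an empty set of tags. It uses the form of the tagged directions only to bound and to choose the weights on the tags, and otherwise only that they are within $O(1/n)$ of $a_4$. By Lemma~\ref{lem:split}, $N_{\theta_\infty}(e_5)\ge B-o(1)\ge n$. Hence $\cl_\cd(\theta_\infty)\ge n^{-3/2}\cdot n^2$.
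\end{proof}

\begin{remark}[Approximate and data-dependent regularizers]
Fix a large width, and let $\mathcal{R}$ be any function of the parameters and the sample. Suppose that bounding $\mathcal{R}$ guarantees generalization in the following weak sense: for every $R$ and all large $n$, for every single-neuron distribution in $\reals^5$, with probability at least $3/4$ all interpolators with $\mathcal{R}\le R$ have test loss at most $1$. By Theorem~\ref{thm:five}, for every $R$ there is then a distribution on which the limit of gradient descent has $\mathcal{R}>R$ with probability at least $1/2$. So if $\mathcal{R}$ is bounded on single neurons of norm at most $1$, gradient descent does not minimize it up to any factor.
\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:dyn}}\label{app:dyn}

We work on the event $\ce$ and delete the unused coordinates. Let $\nu=\alpha/\sqrt m$. At most $n+5$ coordinates remain, and each direction has at most six nonzero coordinates. So (E2) gives
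\[
\norm{w_j(0)}\le\nu/n~,\qquad\inner{w_j(0),x_i}=O(\nu/n^2)~.
\]
The \emph{time} of an iterate is $h$ times its index.

\subsection{The neurons split}

\begin{lemma}\label{lem:sort}
There is $t_0=O_*(1/n)$ such that for all sufficiently small $h$, the iterates at times in $[t_0,\gamma]$ are split with the same partition. Moreover, $|J_1|\ge m/8$ and $J_2\ne\emptyset$. At the first of these iterates, every neuron has $|v_j|=(1+o(1))\nu$ and $\norm{w_j}=O_*(\nu/n)$.
\end{lemma}
\begin{proof}
A step adds $hv_jg$ to $w_j$ and $h\inner{g,w_j}$ to $v_j$, where $g=\sum\omega_ir_ix_i$ and the sum is over the examples on which neuron $j$ is active. As long as all $|r_i|\le1$ we have $\norm{g}\le5$. By induction, at all times $t\le\gamma$,
\begin{equation}\label{eq:early}
v_j=(1+O(t))v_j(0)~,\qquad\norm{w_j}=O((t+1/n)\nu)~,\qquad r_i=y_i+O(\gamma)~.
\end{equation}
In particular $r_i\ge y_i/2\ge\kappa/8$. The last claim of the lemma follows from Eq.~\ref{eq:early}.

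\emph{Neurons with $v_j<0$.} Let $\phi=(w_j-w_j(0))/\nu+Cw^*/(\kappa n^2)$, where $C$ is a large absolute constant. If the neuron is active on $x_i$, then $\inner{\phi,x_i}\ge n^{-2}$. Let $\mu=(|v_j|/\nu)\sum\omega_ir_i$, summing over the active examples. One step changes $\norm{\phi}^2$ by at most
\[
-2h\mu n^{-2}+4h^2\mu^2\le-h\mu n^{-2}
\]
for small $h$. Unless the neuron is dead, $\mu\ge c_*/n$. Initially $\norm{\phi}^2=O_*(n^{-4})$. So the neuron is dead by time $O_*(1/n)$.

\emph{Neurons with $v_j>0$.} We call $\inner{w_j,x}/\nu$ the \emph{value} of the neuron at $x$. At each step, a neuron that is not dead is in one of three cases.

\emph{Case 1: it is active on $a_1$ or $a_2$.} The classes $G_2$ and $S$ contribute $O(\lambda)$ to $g$, and $\lambda\ll\beta$. Inner products within $G_1$ are at least $\beta$, and those between $G_1$ and $G_2$ are $-1/4+o(1)$. Hence the values on $G_1$ increase and the values on $G_2$ decrease, at rate at least $c_*$. In particular, the neuron stays in this case. Once it is active on all of $G_1$ and on none of $G_2$, we have
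\[
\inner{g,o_l}=(1-\beta)l\kappa/4+O(\gamma)\ge c_*~,
\]
and so its values on $S$ increase as well.

\emph{Case 2: it is inactive on $G_1$ and active on an anchor in $G_2$.} The class $S$ contributes $O(\gamma)$ to $g$, and $\gamma\ll\beta\lambda$. Inner products within $G_2$ are at least $\beta-o(1)$. Hence the values on $G_2$ increase and the values on $G_1$ decrease, at rate at least $c_*$, and the neuron stays in this case. Once it is active on all of $G_2$, we have
\[
\inner{g,o_l}=(1-\beta)\lambda\kappa^2+O(\gamma)\ge c_*~.
\]

\emph{Case 3: it is active only on inputs that are tagged or in $S$.} All these inputs have inner product at least $\beta/2$ with $a_3$. So the value at $a_3$ increases at rate at least $c_*/n$. A neuron never enters this case from another one, and the initial value at $a_3$ is $O(n^{-2})$. Hence, by time $O_*(1/n)$, the neuron is dead or in one of the first two cases.

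By Eq.~\ref{eq:early}, a value that moves at rate at least $c_*$ from time $t$ onward has its final sign by time $O_*(t+1/n)$. So by time $O_*(1/n)$, a neuron in Case $k\in\{1,2\}$ is active exactly on $G_k\cup S$, and this lasts until time $\gamma$. The claims on $J_1$ and $J_2$ follow from (E3).
\end{proof}

\subsection{Each group moves like one neuron}

Fix a partition and a state at time $t_0$ that satisfy the bounds in Lemma~\ref{lem:sort}. Define the \emph{gated loss} by using Eq.~\ref{eq:gated} for the outputs, regardless of the actual activations. This loss is a polynomial in the parameters. Until Section~\ref{sec:back} we study its gradient flow from the fixed state, and $\cl$ and $r_i$ refer to the gated loss. The flow exists for all times, because
\begin{equation}\label{eq:move}
\norm{\theta(t)-\theta(t')}^2\le(t-t')\,\cl(\theta(t'))\qquad\text{for }t\ge t'~.
\end{equation}
We say that the \emph{signs are correct} if each $j\in J_k$ has $v_j>0$, a positive inner product with the training directions in $G_k\cup S$, and a negative inner product with those in $G_{3-k}$.

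Let $g_k=\sum_{x_i\in G_k\cup S}\omega_ir_ix_i$. Every neuron in $J_k$ solves the linear system
\begin{equation}\label{eq:linear}
\dot v=\inner{g_k,w}~,\qquad\dot w=v\,g_k~.
\end{equation}
Let $\alpha_k^2=\sum_{j\in J_k}v_j(t_0)^2$, so that $0<\alpha_k\le2+o(1)$ and $\alpha_2\le3\alpha_1$. Let $(A_k,W_k)$ be the solution of Eq.~\ref{eq:linear} that equals $(\alpha_k,0)$ at time $t_0$, and let $u_k=A_kW_k$. The system preserves $v^2-\norm{w}^2$. Therefore
\begin{equation}\label{eq:leader}
A_k^2=\alpha_k^2+\norm{W_k}^2~,\qquad\norm{u_k}\le A_k^2\le\alpha_k^2+\norm{u_k}~,\qquad\dot u_k=(A_k^2I+W_kW_k^\top)g_k~.
\end{equation}
Also, $W_k$ and $u_k$ stay in the subspace $E_k$, where $E_1=V_1+\reals f_2$, and $E_2$ is spanned by $V_2$, $f_1$, $e_5$ and the sampled tags.

\begin{lemma}\label{lem:cohesion}
There is $\eta=O_*(1/n)$ such that the following holds for all $t\ge t_0$ and all $x$. For $j\in J_k$ and $\pi_j=v_j(t_0)/\alpha_k$,
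\[
|v_j/\pi_j-A_k|\le\eta A_k~,\qquad
|\inner{w_j/\pi_j-W_k,x}|\le\eta\left(\alpha_k\norm{x}+|\inner{W_k,x}|\right)~.
\]
Consequently, $|\inner{U_k-u_k,x}|\le3\eta\left(\alpha_kA_k\norm{x}+|\inner{u_k,x}|\right)$ and $\norm{U_k-u_k}\le6\eta A_k^2$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the solution matrix of Eq.~\ref{eq:linear} from time $t_0$ to time $t$. Then $(A_k,W_k)=\alpha_k\Lambda(1,0)$ and $(v_j,w_j)/\pi_j=\alpha_k\Lambda(1,\chi_j)$, where $\norm{\chi_j}\le\eta=O_*(1/n)$ by Lemma~\ref{lem:sort}. Since $\Lambda$ preserves the form $v^2-\norm{w}^2$, so does $\Lambda^\top$.

The first coordinate of $\Lambda^\top(1,0)$ is $A_k/\alpha_k$, so its remaining coordinates have norm at most $A_k/\alpha_k$. The first coordinate of $\Lambda^\top(0,x)$ is $\inner{W_k,x}/\alpha_k$, so its remaining coordinates have squared norm $\norm{x}^2+\inner{W_k,x}^2/\alpha_k^2$. Taking inner products with $\alpha_k(0,\chi_j)$ gives the first two bounds. The others follow since $\sum_{j\in J_k}\pi_j^2=1$.
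\end{proof}

In particular, for large $n$ and $\norm{x}\le2$,
\begin{equation}\label{eq:signs}
|\inner{W_k,x}|\ge4\eta\alpha_k\quad\Longrightarrow\quad\inner{w_j,x}\text{ has the sign of }\inner{W_k,x}\text{ for all }j\in J_k~.
\end{equation}

Let $\Pi_k$ be the orthogonal projection on $V_k$, and let $c_k=\Pi_kw^*$. Then $\norm{c_1}$ is close to $\sqrt5/4$ and $\norm{c_2}$ is close to $\sqrt2/4$.

\begin{lemma}\label{lem:table}
A vector of the form $c_k+O(\kappa^2)f_{3-k}+O(\beta)$ has inner product at least $\kappa^2/2$ with every direction in $G_k\cup S$, and at most $-1/10$ with every direction in $G_{3-k}$.
\end{lemma}
\begin{proof}
On $G_k$, the inner products of $c_k$ equal the labels up to $o(1)$. On $G_{3-k}$, they are $-3/16+O(\beta)$ for $k=1$ and $-1/8+O(\kappa^2)$ for $k=2$. The inner product of the given vector with $o_l$ is $l\kappa/4+O(\kappa^2)$ for $k=1$, and $\kappa^2+O(\kappa^3)$ for $k=2$.
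\end{proof}

\subsection{The network learns the target}

\begin{lemma}\label{lem:learn}
There is a finite time $t_3\ge\gamma$ such that the signs are correct on $[\gamma/2,t_3]$. At time $t_3$ we have $A_1,A_2\le3$, all residuals are $O(\kappa^4)$, and $\cl\le\gamma\kappa^6$.
\end{lemma}
\begin{proof}
We argue on the maximal interval starting at $t_0$ on which $A_1,A_2\le3$, and verify at the end that it contains $t_3$. On this interval all residuals are $O(1)$, and $U_k=u_k+o(1)$. Define
\[
\lambda_1=1~,\quad\lambda_2=\lambda~,\qquad\Delta_k=c_k-\Pi_ku_k~,\qquad I_k(t)=\lambda_k\int_{t_0}^tA_k^2~.
\]
Let $H_k=a_{2k-1}a_{2k-1}^\top+a_{2k}a_{2k}^\top$, whose eigenvalues on $V_k$ are $1\pm\beta$. The three types within $O(1/n)$ of $a_4$ have total weight $\lambda+o(1)$. Hence
\begin{equation}\label{eq:g}
g_k=\lambda_kH_k\Delta_k+O(\gamma)~.
\end{equation}

\emph{Step 1: the component in $V_k$.} By Eq.~\ref{eq:g}, $\Pi_k\dot W_k=\lambda_kA_k(c_k-A_k\Pi_kW_k+O(\beta))$. Variation of constants gives
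\begin{equation}\label{eq:dir}
\Pi_kW_k=s_k\,(c_k+O(\beta))~,\qquad s_k(t):=\lambda_k\int_{t_0}^tA_k(t')\,e^{I_k(t')-I_k(t)}\,dt'~.
\end{equation}
In particular, $s_k=O(1)$. Next, let $D^2=\inner{\Delta_k,H_k\Delta_k}$. The matrix in Eq.~\ref{eq:leader} lies between $A_k^2I$ and $2A_k^2I$, and so
\[
D\dot D=-\inner{H_k\Delta_k,\dot u_k}\le-\tfrac12\lambda_kA_k^2D^2+O(\gamma)A_k^2D~.
\]
Since $\Delta_k(t_0)=c_k$, this yields
\begin{equation}\label{eq:delta}
\norm{\Delta_k}\le0.6\,e^{-I_k/2}+O(\gamma/\lambda)~.
\end{equation}

Define $T$ by $e^{-T/2}=\kappa^6$, and let $t_k$ be the time at which $I_k=T$. Since $A_k\ge\alpha_k$, this time is reached unless our interval ends earlier. For $t\ge t_k$, Eqs.~\ref{eq:leader}, \ref{eq:dir} and \ref{eq:delta} give
\begin{equation}\label{eq:after}
\norm{\Delta_k}\le\kappa^6~,\qquad A_k\ge1/2~,\qquad s_k\ge1/4~.
\end{equation}
The component of $g_k$ orthogonal to $V_k$ is $O(\gamma)$. So for $t\le t_k$,
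\begin{equation}\label{eq:before}
s_k\ge\lambda_ke^{-T}\int_{t_0}^tA_k~,\qquad\norm{W_k-\Pi_kW_k}\le O(\gamma)\int_{t_0}^tA_k\le\beta s_k~.
\end{equation}

\emph{Step 2: $t_1\le t_2$.} For $t\le t_1$, Eqs.~\ref{eq:dir} and \ref{eq:before} give
\[
A_1\ge\tfrac12(\alpha_1+\norm{W_1})\ge\tfrac12\alpha_1+\tfrac14e^{-T}\int_{t_0}^tA_1~.
\]
Hence $A_1\ge\frac12\alpha_1\exp(e^{-T}(t-t_0)/4)$. On the other hand, $\norm{g_2}=O(\lambda)$, and so $A_2\le\alpha_2\exp(O(\lambda)(t-t_0))$. Since $\lambda\ll e^{-T}$ and $\alpha_2\le3\alpha_1$, we obtain $A_2\le6A_1$. Thus $I_2\le36\lambda I_1\le I_1$ up to time $t_1$.

\emph{Step 3: the cross components.} Let $p=\inner{W_1,f_2}$ and $q=\inner{W_2,f_1}$, and let $X=A_1p$ and $Y=A_2q$. The residual at $o_l$ is
\begin{equation}\label{eq:res}
r(o_l)=\inner{\Delta_2,f_2}+l\kappa\inner{\Delta_1,f_1}-(X+l\kappa Y)+o(1)~.
\end{equation}
Writing $\gamma'=\gamma\norm{f_1}^2$, we have
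\[
\dot p=\gamma'A_1\big(r(o_1)+r(o_2)+o(1)\big)~,\qquad
\dot q=\gamma'A_2\big(\kappa r(o_1)+2\kappa r(o_2)+o(1)\big)~.
\]

Consider first $t\in[t_1,t_2]$. By Eq.~\ref{eq:before}, $q=O(\beta)$ on this interval and $p(t_1)=O(\beta)$. By Eq.~\ref{eq:dir},
\[
\inner{\Delta_2,f_2}=\kappa^2-A_2s_2(\kappa^2+O(\beta))=O(\kappa^2)~.
\]
So $\dot p=\gamma'A_1(-2A_1p+O(\kappa^2))$, where $A_1\ge1/2$. It follows that $p=O(\kappa^2)$ throughout the interval, however long it is.

For $t\ge t_2$, Eq.~\ref{eq:after} holds for both groups. Hence
\[
\frac{d}{dt}\frac{p^2+q^2}2=\gamma'\Big(-\sum_{l=1}^2(X+l\kappa Y)^2+O(\kappa^6)(|X|+|Y|)\Big)~.
\]
The sum is at least an absolute constant times $\kappa^2(p^2+q^2)$. Therefore
\begin{equation}\label{eq:pq}
\sqrt{p^2+q^2}\le O(\kappa^2)\,e^{-c_*(t-t_2)}+O(\kappa^4)~.
\end{equation}

\emph{Step 4: conclusion.} After time $t_2$ we have $\dot I_k\ge\lambda/4$. By Eqs.~\ref{eq:delta} and \ref{eq:pq}, there is $T'\ge1$ with $T'=O_*(1)$ such that at time $t_3=t_2+T'$ we have $\norm{\Delta_k}=O(\gamma/\lambda)$ and $p,q=O(\kappa^4)$. The component of $g_2$ outside $\reals^4$ is $O(1/n)$, so the corresponding component of $W_2$ changes by $o(1)$ during $[t_2,t_3]$. Collecting the estimates, for all $t\le t_3$,
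\begin{equation}\label{eq:form}
W_k=s_k\left(c_k+O(\kappa^2)f_{3-k}+O(\beta)\right)~.
\end{equation}
By Eq.~\ref{eq:delta}, $\norm{\Pi_kW_k}^2\le\norm{\Pi_ku_k}\le1.2$. Hence $A_k^2\le\alpha_k^2+1.3<6$, and our interval cannot end before $t_3$.

For $t\ge\gamma/2$, Eqs.~\ref{eq:after} and \ref{eq:before} give $s_k\ge c_*\alpha_k$. So the signs are correct by Eq.~\ref{eq:form}, Lemma~\ref{lem:table} and Eq.~\ref{eq:signs}. At time $t_3$, the residuals on $G_1\cup G_2$ are $O(\gamma/\lambda)$, and those on $S$ are $O(\kappa^4)$ by Eq.~\ref{eq:res}. Thus $\cl=O(\gamma^2/\lambda^2+\gamma\kappa^8)\le\gamma\kappa^6$.
\end{proof}

\subsection{A small loss fixes the activation pattern}

\begin{lemma}\label{lem:trap}
The gated flow converges to a point with zero loss. On $[t_3,\infty]$, including the limit, the signs are correct and $A_1,A_2\le n^{4/5}$. In a neighborhood of the limit, $\norm{\nabla\cl}^2\ge\mu\cl$ for some $\mu>0$.
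\end{lemma}
\begin{proof}
\emph{Step 1: consequences of the small loss.} For all $t\ge t_3$ we have $\cl\le\gamma\kappa^6$. So the residuals at $a_1,\ldots,a_4$ are $O(\sqrt{\gamma/\lambda})=O(\beta)$, and those at $o_1,o_2$ are $O(\kappa^3)$. The first fact gives $\Pi_kU_k=c_k+O(\beta)$. The second then gives $\inner{U_1,f_2}+l\kappa\inner{U_2,f_1}=O(\kappa^3)$ for $l=1,2$. Hence
\begin{equation}\label{eq:lock}
\Pi_kU_k=c_k+O(\beta)~,\qquad\inner{U_k,f_{3-k}}=O(\kappa^2)~.
\end{equation}
Since $\norm{U_k}\le(1+6\eta)A_k^2$, we get $A_k^2\ge1/4$. By Lemma~\ref{lem:cohesion}, $\sum_{j\in J_k}v_j^2\ge1/5$. Considering only the gradient with respect to the first layer,
\begin{equation}\label{eq:descent}
-\dot\cl=\norm{\nabla\cl}^2\ge\tfrac15\left(\norm{g_1}^2+\norm{g_2}^2\right)~.
\end{equation}

\emph{Step 2: the loss drops far below $1/n$.} Let $t_4=t_3+\log^2n$. On $[t_3,t_4]$, Eq.~\ref{eq:move} and Lemma~\ref{lem:cohesion} give $A_k=O(\log n)$ and $\norm{U_k}=O(\log^2n)$. So on this interval, the residuals at $z$ and at the tagged directions differ from the residual at $a_4$ by $O(\log^2n/n)$. The six vectors
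\[
(a_1,0),\quad(a_2,0),\quad(0,a_3),\quad(0,a_4),\quad(o_1,o_1),\quad(o_2,o_2)
\]
do not depend on $n$, and they are linearly independent because $V_1\cap V_2=\{0\}$. Up to $O(\log^2n/n)$, the vector $(g_1,g_2)$ is their combination with the six weighted residuals as coefficients. Therefore
\[
\norm{(g_1,g_2)}\ge c_*\sqrt{\cl}-O_*(\log^2n/n)~.
\]
With Eq.~\ref{eq:descent}, this gives $\dot\cl\le-c_*\cl+O_*(\log^4n/n^2)$ on $[t_3,t_4]$. Hence $\cl=O_*(\log^4n/n^2)$ for all $t\ge t_4$.

\emph{Step 3: the size of the weights.} Let $t\ge t_4$. The residuals at the anchors are $O_*(\log^2n/n)$. The residuals at the tagged training directions are $o(1)$, since $\omega_i\ge c_*/n$. Comparing $z$ with $a_4$ gives $\inner{U_2,4f_1+e_5/B}=O_*(\log^2n)$. By Eq.~\ref{eq:lock} and $B=O_*(n)$, it follows that $\inner{U_2,e_5}=O_*(n\log^2n)$. Comparing $b+\xi/n$ with $a_4$ gives the same bound on $\inner{U_2,\xi}$ for each sampled tag.

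Thus, for $k=1,2$, the projection of $U_k$ on $E_k$ has norm $O_*(n^{3/2}\log^2n)$. Since $u_k\in E_k$, Eq.~\ref{eq:leader} and Lemma~\ref{lem:cohesion} give
\[
A_k^2\le\alpha_k^2+O_*(n^{3/2}\log^2n)+6\eta A_k^2~.
\]
Together with Step 2, this shows that $A_k\le n^{4/5}$ for all $t\ge t_3$.

\emph{Step 4: the signs.} We now have $\eta A_k=o(1)$. By Lemma~\ref{lem:cohesion}, $\inner{u_k,x}=\inner{U_k,x}+o(1)$ whenever $\norm{x}\le2$ and $\inner{U_k,x}=O(1)$. Since $u_k\in E_k$, Eq.~\ref{eq:lock} shows that the projection of $u_k$ on $\reals^4$ has the form in Lemma~\ref{lem:table}. This controls $\inner{u_1,x}$ for all training directions, because $u_1\in\reals^4$. It also controls $\inner{u_2,x}$ for the training directions in $\reals^4$.

The remaining directions are $z$ and the tagged ones. They satisfy $\inner{U_2,x}=1/4+O(\beta)$, by Step 2 for $t\le t_4$ and by Step 3 for $t\ge t_4$. So for every training direction $x$, the number $\inner{W_k,x}=\inner{u_k,x}/A_k$ has the required sign, and
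\[
|\inner{W_k,x}|\ge\tfrac12\kappa^2n^{-4/5}\ge4\eta\alpha_k~.
\]
By Eq.~\ref{eq:signs} the signs are correct. These bounds are uniform in $t$, so they also hold at any limit point.

\emph{Step 5: convergence.} As a function of $(U_1,U_2)$, the gated loss is a least-squares objective with gradient $-(g_1,g_2)$. It vanishes at
\[
U_1=c_1~,\qquad U_2=c_2+B\Big(e_5-\sum_\xi\xi\Big)~,
\]
where the sum is over the distinct sampled tags. Hence $\norm{(g_1,g_2)}^2\ge\mu'\cl$ everywhere, for some $\mu'>0$ that depends on the sample. By Eq.~\ref{eq:descent}, $\norm{\nabla\cl}^2\ge\mu\cl$ for $t\ge t_3$, with $\mu=\mu'/6$. So $\cl\to0$, and the trajectory has finite length because $\norm{\dot\theta}\le-\frac{2}{\sqrt\mu}\frac{d}{dt}\sqrt{\cl}$. Near the limit we have $\sum_{j\in J_k}v_j^2\ge1/6$, and so the same gradient inequality holds there.
\end{proof}

\subsection{From the gated flow to gradient descent}\label{sec:back}

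Fix $n,d,m,\alpha$, with $n$ large. Suppose that the proposition fails for a sequence of step sizes $h\to0$, each with some sample and initialization in $\ce$. There are finitely many samples and partitions, and the states in Lemma~\ref{lem:sort} are bounded. Passing to a subsequence, we may assume that the sample and the partition are fixed, and that the states at time $t_0$ converge. Start the gated flow from their limit.

On $[t_0,\gamma]$, Lemma~\ref{lem:sort} shows that gradient descent is Euler's method for the gated flow. From time $\gamma/2$ onward the flow has correct signs, by Lemmas~\ref{lem:learn} and \ref{lem:trap}. This is an open condition on the neurons in $J_1\cup J_2$, and the neurons in $J_0$ remain dead. Hence on every bounded time interval, for small $h$, gradient descent remains split and equal to Euler's method, and it converges uniformly to the flow.

At time $t_3$ the flow has residuals $O(\kappa^4)$, and $\sum_j|v_j|\norm{w_j}=O(1)$ by Lemmas~\ref{lem:sort} and \ref{lem:cohesion}. So the outputs at $b$ and at $a_4$ differ by $O(1/n)$. This proves the first item for small $h$.

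Now take an arbitrarily small ball around the limit of the flow, in which the signs are correct and $\norm{\nabla\cl}^2\ge\mu\cl$. For small $h$, a step from a point in this ball reduces $\cl$ by at least $h\norm{\nabla\cl}^2/2$. It therefore reduces $\sqrt{\cl}$ by at least $\sqrt\mu/4$ times the length of the step. So while the iterates stay in the ball, their remaining path has length at most $4\sqrt{\cl/\mu}$. At a large fixed time and for small $h$, the iterate is arbitrarily close to the center and has arbitrarily small loss. Hence the iterates never leave the ball, and they converge to a split interpolator.

The bound on the dead neurons follows from Lemma~\ref{lem:sort}. The bound $\norm{v}\le n$ follows from Lemma~\ref{lem:cohesion} and $A_k\le n^{4/5}$. So the proposition holds for all small $h$ in the subsequence, which is a contradiction. \qed

\end{document}
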